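# The Path of Stepwise Tikhonov Regularisation: Worst-Case Hardness and the Effect of Measurement Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stepwise Tikhonov Regularisation (STIR) is a greedy variable selection method with one real parameter ρ. This paper asks how many models STIR produces as ρ varies, and whether a good value of ρ can be found efficiently. For noiseless data, we construct a nearly orthogonal problem with $n$ regressors in which every subset of the first $n-2$ regressors is selected for some ρ in the recommended range. We also prove that it is NP-complete to decide whether some $\rho>0$ recovers a given γ-sparse vector in γ steps, even for binary matrices and polynomially bounded integer coefficients. Under Gaussian measurement noise, however, the expected number of changes in the first $p$ selections is polynomial in the dimensions, the signal-to-noise ratio and a condition number. This condition number involves the nonzero singular values of the matrix and its submatrices with about $(1+c)p$ columns, for any fixed $c>0$. The order is sharp: with $(1-c)p$ columns, the expected number of changes can be exponential.**

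***Index Terms*—forward selection, regularisation path, exact recovery, NP-completeness, smoothed analysis.**

## I. Introduction

A genotypic predictor of drug resistance is built from a short list of mutations, so it matters how that list depends on the settings of the selection method. Delgado, Chen and Middleton [1] introduced Stepwise Tikhonov Regularisation (STIR) to construct such predictors for HIV-1. At each step, STIR admits the variable whose coefficient would be largest in magnitude after admission. Variables outside the model remain in the regression, subject to a quadratic penalty with weight ρ.

The recovery conditions in [1] are stated for a given ρ, and the range $\sigma_{min}^2(A)\le\rho\le\sigma_{max}^2(A)$ is recommended on experimental grounds. Unlike Orthogonal Matching Pursuit and Orthogonal Least Squares, STIR therefore offers a family of models at each fixed cardinality. We call this family the *path* of STIR. To our knowledge, it has not been studied.

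The closest earlier work concerns convex methods. Exponentially long paths were constructed for support vector machines in [2] and for the Lasso in [3]. In the framework of smoothed analysis [4], Li and Singer [5] proved a polynomial bound for the Lasso. Their result perturbs every entry of the regression matrix, requires at least as many rows as columns, and has degree six in the inverse noise level. The complexity of parameter tuning for several other families of algorithms is examined in [6]. These results do not cover STIR, whose output is discontinuous in ρ and is defined by a sequence of greedy choices.

This paper makes three contributions.

1. We determine the worst-case length of the path at cardinality $p\le n/2$, up to a factor $\mathcal O(n^4)$.
2. We prove that deciding whether any ρ gives exact recovery is strongly NP-complete for binary matrices, the format used for genotype data. This differs from the hardness of sparse approximation [7], since here the sparse solution is given and only a scalar is sought.
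3. We bound the expected length under Gaussian measurement noise, assuming a sparse conditioning property whose order we show to be sharp. The matrix is not perturbed, it may have far fewer rows than columns, and the bound is linear in the inverse noise level.

Section II defines the path. Sections III and IV treat noiseless data, and Section V treats noisy data. Section VI concludes. The proofs are collected in Appendix A.

*Notation and basic definitions:* The columns of $A$ are $a_i$, and $A_T$ contains those indexed by $T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The smallest nonzero singular value of $A$ is $\sigma_+(A)$. The diagonal matrix $W_T$ has zeros at the indices in $T$ and ones elsewhere. The all-ones vector is $\mathbf 1$, and $b(T)=\sum_{i\in T}b_i$.

## II. Problem formulation

Let $A\in\mathbb R^{m\times n}$ and $y=Au+\eta$. When $A_T$ has independent columns, define

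$$x^T=\arg\min_x\ \|y-Ax\|^2+\rho\,x^\top W_Tx. \tag{1}$$

The *score* of $i\notin S$ is $s_i(S,\rho)=x_i^{S\cup\{i\}}$. Starting from $S=\emptyset$, STIR repeatedly adds the index that maximises $|s_i(S,\rho)|$. This is the rule implemented in [1, Table II]. Columns in the span of $A_S$ are not candidates, and ties go to the smallest index.

For $p\le\operatorname{rank}A$, let $\pi_p(\rho)$ be the ordered list of the first $p$ selections. A *breakpoint* is a value of ρ at which the left and right limits of $\pi_p$ differ. The *length* $N_p(A,y)$ of the path is one plus the number of breakpoints. We say that STIR *recovers* $u$ at ρ if, with $y=Au$, its first $\gamma=\|u\|_0$ selections form the support of $u$.

The first lemma is the familiar expression of a partially penalised regression as a generalised least squares problem.

**Lemma 1:** Let $K=(I+AA^\top/\rho)^{-1}$, $M=A^\top KA$ and $z=A^\top Ky$. The entries of $x^T$ on $T$ are $M_{TT}^{-1}z_T$, and

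$$s_i(S,\rho)=\frac{z_i-M_{iS}M_{SS}^{-1}z_S}{M_{ii}-M_{iS}M_{SS}^{-1}M_{Si}}. \tag{2}$$

The numerator equals $a_i^\top(y-Ax^S)$, and the denominator lies in $(0,\|a_i\|^2]$. □

**Lemma 2:** The map $\pi_p$ is piecewise constant, and

$$N_p(A,y)\le 1+2n^3\sum_{k<p}\binom nk. \tag{3}$$

□

*Proof:* See Appendix A for both lemmas. ■

## III. The worst-case length of the path

The bound (3) allows essentially every subset to occur. This can happen even when $A$ is arbitrarily close to an orthogonal matrix.

**Theorem 1:** Let $n\ge3$, $0<\delta<1$ and $u=(1,\dots,1,\frac12,\frac12)^\top\in\mathbb R^n$. There is a square matrix $A$ with

$$1-\delta\le\sigma_{min}^2(A)\le1,\qquad 1+\delta\le\sigma_{max}^2(A)\le1+2\delta,$$

such that the following holds for $y=Au$. For every $T\subseteq\{1,\dots,n-2\}$, the first $|T|$ selections of STIR form the set $T$ for all ρ in some nondegenerate subinterval of $[1,1+\delta]$. □

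*Proof:* See Appendix A. ■

Thus $N_p\ge\binom{n-2}{p}$ on this instance, simultaneously for all $p\le n-2$. For $p\le n/2$, this matches (3) up to a factor $\mathcal O(n^4)$. All these models occur within the range of ρ recommended in [1].

## IV. Hardness of choosing the parameter

In Theorem 1 the competing variables have equal coefficients, so none of the selected models is wrong. We now consider exact recovery in γ steps, the criterion used in the Monte-Carlo study of [1].

**Theorem 2:** It is NP-complete to decide, given a binary matrix $A$ and a nonnegative integer vector $u$, whether STIR recovers $u$ at some $\rho>0$. This remains true when the entries of $u$ are polynomially bounded in the dimensions, the kernel of $A$ has dimension one, and $u$ is the unique sparsest solution of $Ax=Au$.

Moreover, for every $d\ge1$ there is such an instance, of size polynomial in $d$, for which the set of successful values of ρ has at least $2^{d-1}$ connected components. □

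*Proof:* See Appendix A. ■

The proof couples copies of the blocks in Table I. *Ramp* and *plain* blocks read binary digits of ρ, which encode a candidate solution of a Subset Sum instance. Two *trap* blocks cause a wrong selection unless that candidate is correct. Making an algorithm enumerate candidate solutions in this way is in the spirit of Disser and Skutella's work on the simplex method [8]. The couplings are exponentially weak, and a separate construction realises them with polynomially many binary rows and columns.

**TABLE I.** Blocks used in Theorem 2, with $\theta=\rho/(1+\rho)$ and $\psi=\rho^2/(2\rho^2+4\rho+1)$.

| Block | Rows | Coefficients | Scores at $S=\emptyset$ |
|---|---|---|---|
| bias | $(1)$ | $1$ | $1$ |
| plain | $(1)$ | $26$ | $26$ |
| ramp | $(1,1),(0,1)$ | $20,\ 9$ | $20+9\theta,\ \ 9+\frac{20\rho}{2\rho+1}$ |
| trap, columns $f,g,h$ | $(1,1,1),(0,1,0),(0,0,1)$ | $0,\ 22,\ 17$ | $39\theta,\ \ 22+17\psi,\ \ 17+22\psi$ |

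*Remark 1:* The kernel dimension in Theorem 2 cannot be reduced. If $A$ has full column rank, then $s_i(S,\rho)\to u_i$ as $\rho\to0$, so every sufficiently small ρ succeeds. □

## V. The path under measurement noise

### A. A polynomial bound

The preceding constructions rely on very accurate ties between scores. To describe when noise removes such ties, define

$$\kappa_s(A)=\frac{\sigma_{max}(A)}{\min\{\sigma_+(A),\ \min_{1\le|T|\le s}\sigma_{min}(A_T)\}}, \tag{4}$$

with $\kappa_s(A)=\infty$ if some set of at most $s$ columns is dependent.

**Theorem 3:** Let $1\le p<n$ and $r\ge1$ be integers, and suppose that $\kappa=\kappa_{p+r+1}(A)<\infty$. For any $u\in\mathbb R^n$ and $\eta\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$,

$$\mathbb E\,N_p(A,Au+\eta)\le 2+52\,p^2r^2\,n^{2+p/r}\,\kappa^8\left(\frac{\|Au\|}{\sigma}+5\sqrt n\right). \tag{5}$$

□

*Proof:* See Appendix A. ■

For $r=\lceil cp\rceil$ with fixed $c>0$, the bound is polynomial in $n$, κ and $\|Au\|/\sigma$. It requires neither sparsity of $u$ nor correctness of the selections.

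*Remark 2:* The path can be traced without a grid. A run of STIR is determined by the signs of at most $pn^2$ polynomials in ρ of degree below $2n$, as the proof of Lemma 2 shows. Moving to the next root and restarting just beyond it lists every piece in $\mathcal O(pn^3N_p)$ rounds of STIR and univariate root finding. Applied to each training fold, this gives the cross-validation error of the refitted predictor on every interval of ρ. □

### B. The order of conditioning

Conditioning of order slightly below $p$ does not suffice.

**Theorem 4:** Fix $0<c<1$. For all sufficiently large $p$, there are $A\in\mathbb R^{(p+2)\times n}$, with $n\le2p$, and $u\in\mathbb R^n$ such that $\kappa_{\lfloor(1-c)p\rfloor}(A)$ and $\|Au\|$ are bounded by a polynomial in $p$, and

$$N_p(A,Au+\eta)\ge2^{\lfloor cp/2\rfloor}\qquad\text{whenever }\|\eta\|_\infty\le1.$$

In particular, for $\eta\sim\mathcal N(0,p^{-2}I)$ the expected length is at least $2^{\lfloor cp/2\rfloor-1}$. □

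*Proof:* See Appendix A. ■

## VI. Conclusions

With noiseless data, the parameter of STIR can generate essentially every model, and deciding whether any value gives exact recovery is NP-complete for binary matrices. With Gaussian noise and a polynomial signal-to-noise ratio, polynomial conditioning of order $(1+c)p$, in the sense of (4), guarantees a path of polynomial expected length. Conditioning of order $(1-c)p$ does not.

The lower bounds concern constructed instances, and they make no assertion about the HIV data in [1]. The best exponents in (5), and the behaviour under conditioning of order $p+o(p)$, remain open.

## Appendix A. Technical details

We first prove the two basic lemmas and Theorem 1. Lemmas 3 and 4 then lead to Theorem 2, and Lemma 5 leads to Theorem 3. The proof of Theorem 4 comes last. Auxiliary symbols are local to each of these parts.

*Proof of Lemma 1:* For any vector $e$, the minimum of $\|e-Aw\|^2+\rho\|w\|^2$ is $e^\top Ke$, with residual $Ke$. Write $x=v+w$, with $v$ supported on $T$, and minimise $\|y-Av-Aw\|^2+\rho\|w\|^2$ over both vectors. The optimum has $w_T=0$, so this is problem (1).

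Eliminating $w$ gives $v_T=M_{TT}^{-1}z_T$ and $y-Ax^T=K(y-A_Tv_T)$. Block elimination gives (2), and the case $T=S$ identifies its numerator. The denominator is a Schur complement of a positive definite matrix, and it is at most $M_{ii}\le\|a_i\|^2$. ■

*Proof of Lemma 2:* Apply Cramer's rule to $(A^\top A+\rho W_T)x=A^\top y$. Each score is a ratio of polynomials in ρ of degree below $n$, with positive denominator. Hence $s_i\pm s_j$ either vanishes identically or has fewer than $2n$ zeros. Each $S$ therefore contributes at most $2n^3$ points at which a comparison of magnitudes can change. Sum over $|S|<p$. ■

*Proof of Theorem 1:* Put $d=n-2$ and $b_i=3^i$. Take $A^\top A=D+\varepsilon V$, where $D=\operatorname{diag}(1,\dots,1,1+\delta)$ and $V$ is symmetric with zero diagonal. The singular value bounds hold for small $\varepsilon>0$.

As a function of $G=A^\top A$, we have $M=\rho I-\rho(I+G/\rho)^{-1}$. Its differential is

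$$dM=R\,(dG)\,R,\qquad R=(I+G/\rho)^{-1}. \tag{6}$$

Write $\theta_j=\rho/(\rho+D_{jj})$. Since $z=Mu$, equation (2) gives

$$s_i(S,\rho)=u_i+\frac{\varepsilon}{D_{ii}}\sum_{j\notin S\cup\{i\}}\theta_jV_{ij}u_j+\mathcal O(\varepsilon^2),$$

uniformly in $S$ and $\rho\in[1,1+\delta]$. For small ε, the last two variables are therefore selected last.

For $i\le d$, choose $V_{ij}=b_ib_j$ when $j\le d$ and $j\ne i$, together with $V_{i,n-1}=b_i^2+2\alpha b_i$ and $V_{i,n}=2\alpha'b_i$. Put $V_{n-1,n}=0$. For $S\subseteq\{1,\dots,d\}$ and $i\le d$, we obtain

$$s_i=1+\varepsilon\theta_1b_i\left(\xi-b(S)-\frac{b_i}2\right)+\mathcal O(\varepsilon^2),\qquad \xi=\sum_{j\le d}b_j+\alpha+\alpha'\frac{\rho+1}{\rho+1+\delta}.$$

The last fraction is strictly increasing in ρ. Choose $\alpha,\alpha'$ so that ξ ranges over $[0,\sum_jb_j]$.

The first-order term is largest for the available $b_i$ nearest to $\xi-b(S)$. Suppose that $\xi=b(T)$ and $S\subsetneq T$, and let $i=\max(T\setminus S)$. Then $3^i\le\xi-b(S)<\frac32 3^i$, so $b_i$ is the unique nearest power of three. By induction, STIR selects $T$ first. There are finitely many comparisons and all are strict. Hence one ε works for every $T$, and each run persists on an interval. ■

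A Subset Sum instance consists of nonnegative integers $w_1,\dots,w_d,B$. Deciding whether $w(T)=B$ for some $T$ is NP-complete [9]. In Lemmas 3 and 4, "polynomial" refers to the bit length of this instance.

**Lemma 3:** One can compute in polynomial time a block diagonal matrix $A_0$ and a vector $u$ assembled from Table I, a rational matrix $E\succ0$, and a rational $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and consider any regression matrix whose Gram matrix satisfies

$$\|G-A_0^\top A_0-\varepsilon E\|\le\varepsilon^2. \tag{7}$$

(a) If STIR recovers $u$ at some $\rho\ge2$, then the Subset Sum instance has a solution.

(b) Let $b_t=2^{d-t}$ and $T\subseteq\{1,\dots,d\}$. STIR recovers $u$ at $\rho_T=2+\varepsilon(b(T)+\frac12)$ if and only if $w(T)=B$. □

*Proof of Lemma 3:* Use one bias block, $d$ plain blocks with columns $q_t$, $d$ ramps with first columns $r_t$, and two traps with columns $f_k,g_k,h_k$. Put $G_0=A_0^\top A_0$. Its eigenvalues lie between two positive absolute constants.

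*Step 1: unperturbed scores.* The scores in Table I follow by solving (1). At $\rho=2$, the columns $q_t,r_t,f_k,g_k$ have score 26. Call these columns *live*. Their derivatives with respect to ρ are $\beta_i=0,\ 1,\ \frac{13}3,\ \frac{20}{17}$, respectively.

Once $g_k$ is selected, $f_k$ has score $17\theta$ and $h_k$ has score 17. Once $h_k$ is also selected, $f_k$ has score 0. Once either column of a ramp is selected, the score of the other equals its coefficient.

Call $S$ *regular* if it contains only columns of the types $q_t,r_t,g_k$. For regular $S$ at $(G_0,2)$, live columns in blocks disjoint from $S$ have score 26. All other candidates have scores in $[0,23]$. In a trap disjoint from $S$, for all $\rho\ge2$, we have $0<s_h<s_g$ and

$$s_f-s_g=\frac{(\rho-2)(17\rho^2+41\rho+11)}{(1+\rho)(2\rho^2+4\rho+1)}\ge2\min\{\rho-2,1\}. \tag{8}$$

*Step 2: couplings.* Let $M_0$ and $R$ be the matrices $M$ and $R$ of (6) at $(G_0,2)$, and put $\mu_i=(M_0)_{ii}$. Let $V$ be symmetric and zero within each block. Set

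$$E=R^{-1}(V+\Lambda M_0)R^{-1},$$

with an integer Λ large enough that $E\succ0$. For $\rho=2+\varepsilon\xi$ with bounded ξ, equations (6) and (7) give

$$M(G,\rho)=(1+\varepsilon\Lambda)\,[M(G_0,\rho)+\varepsilon V]+\mathcal O(\varepsilon^2).$$

The scalar factor cancels in (2).

Let $S$ be regular, and let $i$ be live in a block disjoint from $S$. Then $M_{iS}=\varepsilon V_{iS}+\mathcal O(\varepsilon^2)$. The members of $S$ lie in distinct blocks, so $M_{SS}^{-1}z_S=26\cdot\mathbf 1+\mathcal O(\varepsilon)$. Therefore

$$s_i=26+\varepsilon F_i+\mathcal O(\varepsilon^2),\qquad F_i=\beta_i\xi+\frac{(Vu)_i-26\sum_{j\in S}V_{ij}}{\mu_i}. \tag{9}$$

The entry of $V$ joining $i$ to the bias column makes the constant term of $F_i$ arbitrary. Write $\chi_j$ for the indicator of $j\in S$. The coefficient $c_{ij}$ of $\chi_j$ in $F_i$ is restricted only by $\mu_ic_{ij}=\mu_jc_{ji}$.

We have $\mu_{q_t}=2/3$ and $\mu_{r_t}=6/11$, and $\chi_{f_k}=0$ on regular sets. We can thus choose $V$ so that

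$$\begin{aligned}
F_{q_t}&=(d+1-t)L-\tfrac9{11}P\chi_{r_t},\\
F_{r_t}&=(d+1-t)L+\xi-b_t-\sum_{s\ne t}b_{\min(s,t)}\chi_{r_s}-P\chi_{q_t},\\
F_{g_1}&=\tfrac{20}{17}\xi,\\
F_{f_1}&=\tfrac{13}3\xi+Q\left(B-\tfrac12-\omega(S)\right),\\
F_{g_2}&=\tfrac{20}{17}\xi-L,\\
F_{f_2}&=\tfrac{13}3\xi-L+Q\left(\omega(S)+\tfrac12-(B+1)\chi_{g_1}\right).
\end{aligned}$$

Here $\omega(S)=\sum_tw_t\chi_{r_t}$, $Q=2^{d+3}$, $L=Q(B+\sum_tw_t+2)$ and $P=2(d+2)L$.

*Step 3: error bounds.* Let $x$ and $\tilde x$ solve (1) for $G_0$ and $G$, respectively, with the same $T$ and ρ. Then

$$\tilde x-x=(G+\rho W_T)^{-1}(G-G_0)(u-x),\qquad\|A_0(u-x)\|\le\|A_0u\|.$$

For small ε we have $G\succeq G_0/2$. Every score then changes by at most $C_*\varepsilon$, uniformly in $S$ and ρ, where $C_*=\mathcal O(\|u\|(1+\|E\|))$. Fix $X=\lceil C_*\rceil+2^d$.

The first two derivatives of $(G+\rho W_T)^{-1}Gu$ near $(G_0,2)$ are $\mathcal O(\|u\|)$. For $0\le\xi\le X$, the remainder in (9) is therefore $\mathcal O(\varepsilon^2\|u\|(1+\|E\|+X)^2)$, with an absolute constant. We can choose $\varepsilon_0$ of polynomial bit length so that $\varepsilon X<1$ and, for $0\le\xi\le X$, two bounds hold. The remainder in (9) is at most $\varepsilon/8$, and every score is within $1/4$ of its value at $(G_0,2)$.

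*Step 4: proof of (a).* Suppose first that $\xi>X$. By (8), $f_1$ beats $g_1$ and $h_1$ for every $S$ disjoint from their block. Recovery is impossible.

Now suppose that recovery occurs with $0\le\xi\le X$. As long as some trap is untouched, each selection is a live column of an untouched block. It lies in the support of $u$, so $S$ remains regular.

Let $S_k$ be the model just before $g_k$ enters. Then $F_{g_k}\ge F_{f_k}-1/4$ at $S_k$. By integrality, the case $k=1$ gives $\omega(S_1)\ge B$. The case $k=2$ gives $g_1\in S_2$ and $\omega(S_2)\le B$. Hence $S_1\subset S_2$, and $\omega(S_1)=B$.

*Step 5: proof of (b).* Take $\xi=b(T)+\frac12<2^d$. We claim that step $t\le d$ selects $r_t$ if $t\in T$, and $q_t$ otherwise.

Assume this for the earlier steps. The unselected members of earlier pairs have $F<-2L$. Later pairs and live trap columns have $F\le F_{q_t}-1$. Finally,

$$F_{r_t}-F_{q_t}=\sum_{s\in T,\ s\ge t}b_s+\tfrac12-b_t,$$

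which is at least $\frac12$ if $t\in T$ and at most $-\frac12$ otherwise. This proves the claim, and afterwards $\omega(S)=w(T)$.

The first trap is entered next, since $F_{g_1}>0$ and $F_{f_2},F_{g_2}<-Q/2$. Because $0<(\frac{13}3-\frac{20}{17})\xi<Q/2-1$, the winner is $g_1$ if $w(T)\ge B$, and $f_1$ otherwise. After $g_1$, the winner is $g_2$ if $w(T)\le B$, and $f_2$ otherwise.

Suppose that both $g_k$ have entered. At $(G_0,2)$, every remaining column of the support has score at least 1. The score of $f_k$ is $34/3$ while $h_k$, with score 17, is available, and it is 0 afterwards. By Step 3, the support is completed without a wrong selection. ■

**Lemma 4:** In the setting of Lemma 3, one can compute in polynomial time a binary matrix $\hat A$ of full column rank, a nonnegative integer vector $\hat u$ with polynomially bounded entries, and an integer $\nu\ge1$ with the following property. For some $\varepsilon\le\varepsilon_0$, some $G$ satisfying (7), and all $\rho\ge2$, STIR recovers $\hat u$ at $\nu\rho$ if and only if it recovers $u$ at ρ with Gram matrix $G$. □

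*Proof of Lemma 4:* Form $2\ell+1$ rows, one at level 0 and two at each level $1,\dots,\ell$. For each row at a level $k\ge1$, create a column with a one in that row and in all rows at level $k-1$. Call the resulting matrix $H_0$. Its columns have squared norm at most 3.

Suppose that $\|H_0c\|_\infty\le1$. Let $t_k$ be the sum of the two entries of $c$ at level $k$, with $t_{\ell+1}=0$. Then $|t_1|\le1$ and $|c_{k,i}+t_{k+1}|\le1$, so $|t_k+2t_{k+1}|\le2$. Induction gives $|t_k|\le2$. By homogeneity,

$$\|c\|_\infty\le3\|H_0c\|_\infty. \tag{10}$$

The kernel of $H_0^\top$ is therefore a line. It is spanned by the vector $v$ with entry $-1$ at level 0 and entries $(-2)^{k-1}$ at level $k$. Note that $2^{\ell-1}\le\|v\|\le2^\ell$. By expansion in base $-2$, every integer of magnitude at most $2^{\ell-2}$ is the inner product of $v$ with a binary vector.

Let $n_0$ be the order of $A_0$, and let $H$ be block diagonal with $n_0$ copies of $H_0$. Set

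$$\hat A=\begin{bmatrix}\mathbf 1_\nu\otimes A_0&0\\ J&H\end{bmatrix},\qquad \hat u=\begin{bmatrix}u\\U\mathbf 1\end{bmatrix},$$

where $J$ is binary. This matrix has full column rank. Call the columns of its second block *auxiliary*, and split $x=(x',x'')$ accordingly. We choose $U$ and ν, independently of $J$, so that the auxiliary columns are selected first.

Every solution of (1) has residual norm at most $\|y\|$. If

$$\nu\ge\max_J\|Ju+UH\mathbf 1\|^2, \tag{11}$$

it follows that $\|A_0(u-x')\|^2\le\|A_0u\|^2+1$. Thus $\|u-x'\|$ and the magnitudes of all nonauxiliary scores are at most some $C_1=\mathcal O(\sqrt{n_0})$.

Let $S$ be a proper subset of the auxiliary columns, and suppose that all remaining auxiliary scores have magnitude at most $C_1$. Take $x=x^S$. By Lemma 1 and the normal equations, all entries of

$$H^\top[J(u-x')+H(U\mathbf 1-x'')]$$

have magnitude at most $3C_1$. By (10), $\|U\mathbf 1-x''\|\le C_2$, where $C_2$ is polynomial in $n_0,\ell$ and independent of $U,\nu,J$. For an unselected auxiliary index $i$, the normal equations also give $\nu\rho|x_i|\le3C_1$. Hence $U\le C_2+3C_1$.

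Choose an integer $U$ above this bound, and then choose ν as in (11). Both are polynomial in $n_0,\ell$, and all auxiliary columns are selected first.

Once they are selected, minimisation over $x''$ projects each lower block of rows onto $v$. Let $Y_{ij}$ be the inner product of $v$ with the $i$-th block of column $j$ of $J$. After division by ν, the remaining problem has parameter ρ, coefficients $u$ and Gram matrix

$$G=G_0+\frac{Y^\top Y}{\nu\|v\|^2}.$$

Take $\varepsilon=2^{-\lambda}$ and $\ell=3\lambda$, with λ a sufficiently large polynomial. Then $\varepsilon\le\varepsilon_0$, and the Cholesky factor Φ, with $\Phi^\top\Phi=\nu\varepsilon E$, has norm at most $1/8$. Compute an integer matrix $Y$ within distance one, entrywise, of $\|v\|\Phi$. Its entries have magnitude at most $2^{\ell-2}$, so a binary $J$ realises it. The error in (7) is at most $n_0/\|v\|+n_0^2/\|v\|^2\le\varepsilon^2$. ■

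*Proof of Theorem 2:* It remains to exclude small parameters. Consider the matrix $[I_6\ \ \mathbf 1]$ with coefficients $(14,14,13,13,0,0,0)$. Any other solution has at least five nonzero entries.

Selecting a unit column removes its row from the problem. If $k$ rows remain and their measurements sum to Σ, the last column has score $\Sigma/k$. The unit column $i$ has score

$$y_i-\frac{\Sigma-y_i}{\rho+k}.$$

Unit columns with $y_i=0$ always lose to the last column. The first step compares $14-40/(\rho+6)$ with 9, so recovery fails for $\rho<2$. For $\rho>2$, the successive values of $(k,\Sigma,\max y_i)$ are $(6,54,14)$, $(5,40,14)$, $(4,26,13)$ and $(3,13,13)$. A column of the support wins in each case.

Repeat every row of this block ν times, which moves its threshold to $2\nu$. Let $A$ be the block diagonal matrix formed from this block and $\hat A$, and concatenate the coefficient vectors. The kernel has dimension one, and the given solution is the unique sparsest one.

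STIR on $A$ interleaves the two separate runs. A block whose support is complete has only zero scores. A block in which a proper subset of the support has been selected has a nonzero score. Indeed, otherwise Lemma 1 and the normal equations would put its measurements in the span of that subset, although the support columns are independent. Hence recovery on $A$ is equivalent to recovery on both blocks.

By Lemmas 3 and 4, a successful parameter exists if and only if the Subset Sum instance has a solution. For membership in NP, use the selection order as a certificate. Its validity at some $\rho>0$ is a system of sign conditions on polynomially many univariate integer polynomials, which root isolation decides in polynomial time.

Finally, take $w=(0,\dots,0,1)$ and $B=1$. Recovery at $\nu\rho_T$ occurs exactly when $b(T)$ is odd. Success and failure thus alternate along $2^d$ parameter values. ■

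For Theorem 3, we first normalise the problem. Restricting to the range of $A$, and rescaling $A$ and $y$, does not change $N_p$. We may therefore assume that $m=\operatorname{rank}A\le n$, $\|A\|=1$ and $\sigma=1$. In (2), replace $K$ by its scalar multiple

$$K_t=((1-t)I+tAA^\top)^{-1},\qquad t=\frac1{1+\rho}.$$

Then $I\preceq K_t\preceq\kappa^2I$ and $A^\top K_tA\preceq I$. We use three consequences.

(i) The denominators in (2) are at most 1.

(ii) For $|T|\le p+r+1$, we have $\sigma_{min}(K_tA_T)\ge1/\kappa$.

(iii) Each score with $|S|<p$ is $\kappa^2$-Lipschitz in $y$ and $\kappa^4\|y\|$-Lipschitz in $t$.

To verify (iii), note that the fitted coefficients on $T$ are $v=(K_t^{1/2}A_T)^\dagger K_t^{1/2}y$. Their derivative is

$$\dot v=(K_t^{1/2}A_T)^\dagger\cdot K_t^{1/2}(I-AA^\top)K_t^{1/2}\cdot K_t^{1/2}(y-A_Tv).$$

The three factors have norms at most κ, $\kappa^2$ and $\kappa\|y\|$.

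Let $\operatorname{gap}(t,y)$ be the smallest difference, over the first $p$ steps, between the two largest score magnitudes. The next proof removes a competitor to isolate its randomness, as in winner-gap arguments [10]. A union bound over many simultaneous near-ties, and the subsequent discretisation of the parameter, also appear in [5]. The additional difficulty here is that, when $m<n$, one entry of $z$ generally cannot be varied with all the others fixed.

**Lemma 5:** Under the assumptions of Theorem 3 and this normalisation, for every fixed $t\in(0,1)$ and $\varepsilon>0$,

$$\Pr\{\operatorname{gap}(t,y)\le\varepsilon,\ \|\eta\|\le5\sqrt n\}\le26\,p^2r^2n^{2+p/r}\kappa^4\varepsilon.$$

□

*Proof of Lemma 5:* Fix an index $q$. Run STIR with the same score functions, but forbid the selection of $q$. Let $S_0,\dots,S_p$ be the resulting models, and let $\vartheta_k$ be the winning magnitude at $S_k$. For $j\notin S_p$, define the margin

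$$g_j=\min_{k<p}\big|\,\vartheta_k-|s_j(S_k)|\,\big|.$$

If the gap is at most ε, then $g_q\le\varepsilon$ when $q$ is the runner-up at the relevant step. We bound the probability of

$$\mathcal E=\{g_q\le\varepsilon,\ \|\eta\|\le5\sqrt n\}$$

and then sum over $q$.

Fix a selection order and the values $z_{S_p}$. These determine every $\vartheta_k$. By (2) and (i), each $s_j(S_k)$ is then an affine function of $z_j$ alone, with slope at least 1. Consequently,

$$\text{the set of }z_j\text{ with }g_j\le a\text{ has length at most }4pa. \tag{12}$$

Put $\delta=(2p\kappa n^{1+p/r})^{-1}$. Call $j\notin S_p\cup\{q\}$ *close* if $g_j\le\delta$.

*At least $r$ close indices.* There are at most $n^{p+r}$ choices of an order and of $r$ such indices. Fix one choice, without conditioning on its occurrence. By (ii), given $z_{S_p}$, the $r+1$ remaining relevant entries of $z$ are Gaussian with covariance at least $\kappa^{-2}I$. Their density is at most $(\kappa/\sqrt{2\pi})^{r+1}$. By (12), this part of $\mathcal E$ has probability at most

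$$n^{p+r}(2p\kappa\delta)^r\,2p\kappa\varepsilon=2p\kappa\varepsilon. \tag{13}$$

*Fewer than $r$ close indices.* Put $\Delta=\delta/r$. For some $l\in\{1,\dots,r\}$, no margin $g_j$ with $j\ne q$ lies in $((l-1)\Delta,l\Delta]$. Let $\mathcal E_l$ be the corresponding part of $\mathcal E$.

For fixed $l$, partition $\mathbb R^m$ into sets Ω according to the selection order and the set

$$J=\{j\notin S_p\cup\{q\}:\ g_j\le(l-\tfrac12)\Delta\}.$$

If Ω meets $\mathcal E_l$, then $|J|<r$. By (ii), there is a vector $v$, depending only on Ω, such that

$$\|v\|\le\kappa,\qquad a_q^\top K_tv=1,\qquad a_j^\top K_tv=0\quad(j\in S_p\cup J).$$

Let $y\in\mathcal E_l\cap\Omega$ and $|h|\le h_0:=\Delta/(3\kappa^3)$. Replacing $y$ by $y+hv$ leaves the scores of the indices in $S_p\cup J$ unchanged at every $S_k$. Any other index $j\ne q$ has margin above $l\Delta$. By (iii), its scores change by at most $\Delta/3$. Thus both the order and $J$ are preserved, and $y+hv\in\Omega$.

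Moreover, $\|hv\|\le1/(6n)$, $\|\eta\|\le5\sqrt n$ and $n\ge2$. The Gaussian density φ of the measurements therefore satisfies $\varphi(y+hv)\ge\varphi(y)/2$.

Now integrate with respect to $h$ along any line parallel to $v$. Let $\varphi_*$ be the supremum of φ on its intersection with $\mathcal E_l\cap\Omega$. By (12), the integral over that intersection is at most $4p\varepsilon\varphi_*$. By the preceding two paragraphs, the integral over the intersection with Ω is at least $h_0\varphi_*$. Fubini's theorem gives

$$\Pr(\mathcal E_l\cap\Omega)\le\frac{4p\varepsilon}{h_0}\Pr(\Omega).$$

The sets Ω are disjoint. Summing over them and over $l$ bounds this part of $\mathcal E$ by

$$\frac{4pr\varepsilon}{h_0}=24p^2r^2n^{1+p/r}\kappa^4\varepsilon.$$

Add (13) and sum over $q$. ■

*Proof of Theorem 3:* Consider the grid $t_i=i/D$, $0<i<D$. If the selection lists at $t_i$ and $t_{i+1}$ differ, apply (iii) at their first disagreement. This gives $\operatorname{gap}(t_i,y)\le2\kappa^4\|y\|/D$.

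By Lemma 5, the expected number of such differences, restricted to the event $\|\eta\|\le5\sqrt n$, is at most

$$52p^2r^2n^{2+p/r}\kappa^8(\|Au\|+5\sqrt n).$$

For each $y$, the number of differences is at least $N_p-1$ for all sufficiently large $D$. Fatou's lemma transfers the bound to $N_p-1$ on this event. The complementary event has probability at most $e^{-8n}$, by Gaussian concentration. By Lemma 2, it contributes at most $2n^32^ne^{-8n}\le1$. ■

*Proof of Theorem 4:* Put $d=\lfloor cp/2\rfloor$ and $h=p-d$.

*Step 1: a long path that survives noise.* Use rows $0,*,1,\dots,d$. Let $A_1$ have the columns

$$a_t^\pm=e_t\pm b_te_0\quad(1\le t\le d),\qquad e_0+e_*,\qquad e_*,$$

where the $e_i$ are unit vectors, $b_t=b\,10^{-t}$, and $b>0$ is small. Then $A_1$ has full row rank, $\|A_1\|\le2$ and $\sigma_+(A_1)\ge1/2$. Give $y_0$, $y_*$ and $y_t$ the means $14$, $48$ and $60+3(d-t)$. For $\|\eta\|_\infty\le1$, we have $y_t\ge59$ and $y_t\ge y_{t+1}+1$.

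The matrix $K$ of Lemma 1 equals $kI$ on rows $1,\dots,d$, with $k=\rho/(\rho+2)$. It has a separate block on rows $0,*$, with $K_{0*}/K_{00}=-1/(\rho+2)$. For coefficients $v_t^\pm$ on the columns $a_t^\pm$, the generalised least squares cost is, up to scaling and an additive constant,

$$\sum_t(y_t-v_t^+-v_t^-)^2+\omega\Big(\xi-\sum_tb_t(v_t^+-v_t^-)\Big)^2, \tag{14}$$

where $\omega=K_{00}/k$ and $\xi=y_0-y_*/(\rho+2)$. As ρ runs through $[1,2]$, the value of ξ covers $[-2/3,3/4]$.

Fix signs $\varsigma_1,\dots,\varsigma_d$. For small $b$, some $\rho\in(1,2)$ has $\xi=\sum_t\varsigma_tb_ty_t$. We claim that STIR then selects $a_1^{\varsigma_1},\dots,a_d^{\varsigma_d}$.

Assume this before step $t$, and put $R=\sum_{s\ge t}\varsigma_sb_sy_s$. Then $R$ has sign $\varsigma_t$ and $|R|\le\frac{10}9b_ty_t$. Minimising (14) shows that the score of $a_t^\pm$ is

$$y_t+\frac{\omega(\pm b_tR-b_t^2y_t)}{1+\omega\sum_{s\le t}b_s^2}.$$

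This is strictly larger for the sign $\varsigma_t$, and it tends to $y_t$ as $b\to0$.

The unused member of an earlier pair $s$ has score of magnitude $|R|/(2b_s)<y_t/2$. As $b\to0$, the scores of a later pair $s$ tend to $y_s\le y_t-1$. The last two columns have limiting scores

$$y_0+\frac{\rho(y_*-y_0)}{2\rho+1}\qquad\text{and}\qquad y_*-\frac{y_0}{1+\rho},$$

both in $(0,50)$. These limits are uniform over $\rho\in[1,2]$ and $\|\eta\|_\infty\le1$. One small $b$ therefore proves the claim for all signs and all such η. The comparisons are strict, so each of the $2^d$ runs persists on an interval.

*Step 2: conditioning.* Put $n=p+d+2$, and let Γ be an $h\times(2d+2)$ standard Gaussian matrix. Consider a submatrix of Γ with at least $d$ more rows than columns. The distance from one of its columns to the span of the others is at most τ with probability at most $\tau^d$. There are at most $n2^n$ choices of submatrix and column.

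For a sufficiently small constant $\tau=\tau(c)$, a union bound and Markov's inequality give a realisation with $\|\Gamma\|\le2n$ in which every such submatrix has smallest singular value at least $\tau/\sqrt n$.

Now take at most $h-d=p-2d$ columns of $[\Gamma\ \ I_h]$. Deleting the rows of the chosen unit columns leaves such a submatrix. It controls the coefficients of the chosen columns of Γ, and the deleted rows then control the other coefficients. Hence the chosen columns have smallest singular value at least $1/\operatorname{poly}(p)$.

Define

$$A=\begin{bmatrix}A_1&0\\ \zeta\Gamma&\zeta I_h\end{bmatrix},$$

and give each new measurement the mean 2. Let $\bar y=\mathcal O(p^{3/2})$ bound $\|y\|$ for $\|\eta\|_\infty\le1$, and set $\zeta=1/(10n\bar y)$. The matrix $A$ has full row rank, so the mean vector equals $Au$ for some $u$.

From $A^\top(w',w'')=(A_1^\top w'+\zeta\Gamma^\top w'',\ \zeta w'')$, we obtain $\sigma_+(A)\ge1/\operatorname{poly}(p)$. Also $\|A\|\le3$ and $p-2d\ge(1-c)p$. Thus $\kappa_{\lfloor(1-c)p\rfloor}(A)$ is polynomially bounded.

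*Step 3: the last $h$ columns enter first.* Let $\rho\in[1,2]$, and let $S$ be a proper subset of these columns. In any solution of (1), the residual and the vector of penalised coefficients both have norm at most $\bar y$. Every column of $A_1$ has norm at least 1. The upper rows therefore show that the first $2d+2$ columns have scores of magnitude at most $4\bar y$.

For an unselected column among the last $h$, the residual of $x^S$ in its row is at least $1-\zeta(2n+1)\bar y\ge1/2$. By Lemma 1, its score is at least $1/(2\zeta)>4\bar y$.

So these $h$ columns are selected first. The lower rows are then fitted exactly, and the next $d$ steps are those of Step 1. This proves $N_p\ge2^d$. For $\eta\sim\mathcal N(0,p^{-2}I)$, Chebyshev's inequality gives $\Pr\{\|\eta\|_\infty>1\}\le(p+2)/p^2\le1/2$. ■
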